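# The Hidden Trade-off in the Disentangled Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) of Pan et al. replaces the compression term of the information bottleneck (IB) by a second encoder, and so has no multiplier to tune. Its guarantee covers labels that are functions of the input. We ask which compression level it chooses for other labels. We first eliminate the second encoder, up to a universal additive constant, for every finite distribution. For $n$ independent input–label pairs, we then show that DisenIB selects the point of the IB curve whose rate is $I(X;Y)$. For positive distributions we also obtain the exact $\sqrt n$ terms of the optimal value and of the selected point, which are governed by the slope of the IB curve. Finally, we locate the onset of this trade-off for $n$ binary attributes. Below flip probability $(1+o(1))(\log\log n)/n$, DisenIB loses no prediction information at all, although almost every label vector may be wrong. Above it, every near-optimal solution loses some.

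## 1 Introduction

A method that compresses data for prediction has to decide how much to keep. For a source $X$ and a target $Y$, the options are described by the *IB curve* [1, 2]

$$F(r)=\max\{I(T;Y):\ I(X;T)\le r,\ Y\leftrightarrow X\leftrightarrow T\}.$$

One usually picks a point by minimizing $-I(T;Y)+\beta I(X;T)$, where the multiplier $\beta$ is the slope of $F$ at that point. Pan, Niu, Zhang and Zhang [3] avoid this choice. They add a nuisance representation $S$ and minimize

$$\mathcal L_{\rm DisenIB}=-I(T;Y)-I(X;S,Y)+I(S;T).$$

When $Y$ is a function of $X$, they prove that near-minimizers approach $I(X;T)=I(T;Y)=H(Y)$. They remark that the method can also be used for general labels, but give no guarantee there.

For deterministic labels the IB curve has a corner, and DisenIB finds it. For stochastic labels there is typically no corner. An objective without parameters must nevertheless select something. Which point does it select, and what has taken the place of $\beta$? We give three results.

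- **Implicit penalty.** For every finite distribution, optimizing out $S$ leaves an explicit hinge penalty on the information density of $T$, up to a universal additive constant.
- **Selected point.** On $n$ independent pairs, DisenIB solves the IB problem with budget $nI(X;Y)$. For positive distributions the budget is refined to $nI(X;Y)+\sqrt{nV}\,\Phi^{-1}(\beta)$, where $\beta=F'(I(X;Y))$ and $V$ is a conditional variance.
- **Onset of the trade-off.** For $n$ noisy binary attributes, exact consistency has a sharp threshold at $\log\log n$ expected label errors. The proof rests on a new information inequality on the cube.

Section 2 states the results, Section 3 discusses earlier work, and Section 4 gives an example. All proofs are in the supplementary material.

## 2 Methodology

All alphabets are finite, all letters of $X$ and $Y$ have positive probability, and logarithms are natural. The encoders are otherwise unrestricted. As in [3], the variables $S,T,Y$ are conditionally independent given $X$. Minimizing $\mathcal L_{\rm DisenIB}$ is the same as maximizing

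$$J(S,T)=-\mathcal L_{\rm DisenIB}-H(X)=I(T;Y)-H(X|S,Y)-I(S;T).$$

Let $J^*=\sup J$, and call a pair of encoders *$\delta$-optimal* if $J\ge J^*-\delta$. We write $\imath(u;v)=\log\frac{p(u,v)}{p(u)p(v)}$, $\imath_Y=\imath(X;Y)$ and $\imath_T=\imath(X;T)$. Positive and negative parts are denoted by $u^+$ and $u^-$.

### 2.1 The Implicit Compression Penalty

The price that DisenIB charges for a representation $T$ is

$$\Pi(T)=\inf_S\,\{H(X|S,Y)+I(S;T)\},$$

so that $J^*=\sup_T\{I(T;Y)-\Pi(T)\}$. We compare it with

$$\Psi(T)=\min_{a:\mathcal X\to\mathbb R}\ \mathbb E\big[(a(X)-\imath_Y)^++(\imath_T-a(X))^+\big],$$

which needs only one scalar convex minimization for each input.

**Theorem 1.** *For every pair $(X,Y)$ and every encoder $T$,*

$$\Psi(T)-2/e\ \le\ \Pi(T)\ \le\ \Psi(T)+2\log2.$$

*Moreover, $\Pi(T)\ge(I(X;T)-I(X;Y))^+$.*

The level $a(x)$ is the amount of information that $S$ withholds about $x$. Reconstruction pays when the label supplies less than this amount. Disentangling pays when $T$ carries more.

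### 2.2 The Selected Point

Now apply DisenIB to the source $X^n$ and target $Y^n$ formed by $n$ independent copies of $(X,Y)$. The encoders act on the whole block. Denote the optimal value by $J_n^*$, and put

$$I_0=I(X;Y),\qquad V=\mathbb E\big[\operatorname{Var}(\imath(X;Y)\mid X)\big].$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 2.** *The following hold with constants depending only on $p(x,y)$.*

*(a) We have $nF(I_0)-O(\sqrt n)\le J_n^*\le nF(I_0)$, and every $\delta$-optimal pair satisfies*

$$|I(X^n;T)-nI_0|+|I(T;Y^n)-nF(I_0)|=O(\sqrt n+\delta).$$

*(b) Suppose that $I_0>0$ and that $p(x,y)>0$ for all $x,y$. Then $V>0$, and $F$ is differentiable at $I_0$ with $\beta=F'(I_0)\in(0,1)$. With $z=\Phi^{-1}(\beta)$,*

$$J_n^*=nF(I_0)-\sqrt{nV}\,\varphi(z)+O(\log n).$$

*Every $1$-optimal pair satisfies*

$$\begin{aligned}I(X^n;T)&=nI_0+z\sqrt{nV}+O(n^{1/4}\sqrt{\log n}),\\ I(T;Y^n)&=nF(I_0)+\beta z\sqrt{nV}+O(n^{1/4}\sqrt{\log n}).\end{aligned}$$

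Thus DisenIB lets $T$ hold as much information about the input as the label holds. If $F(I_0)<I_0$, it discards a fixed fraction of the prediction information. This always happens in case (b), because $F(I_0)=I_0$ would force a corner at $I_0$.

The multiplier reappears as a quantile level. One more nat in $T$ gains $\beta$ in prediction. It costs one nat of reconstruction whenever the label's information density falls short of the budget. The optimum makes the probability of this shortfall approximately $\beta$.

### 2.3 Consistency Property

We extend the definition of [3] to stochastic labels.

**Definition 1.** Let $M$ be the minimal sufficient statistic of $X$ for $Y$. DisenIB is *consistent* if $(I(X;T),I(T;Y))$ tends to $(H(M),I(X;Y))$ as $\delta\to0$, uniformly over $\delta$-optimal pairs.

Let $X$ be uniform on $\{0,1\}^n$ and let $Y=X\oplus Z$, where the $Z_i$ are independent Bernoulli$(\epsilon)$ and $0<\epsilon<1/2$. Here $M=X$, so the issue is whether prediction information is lost. For fixed $\epsilon$ and large $n$, Theorem 2 says that it is. The next theorem finds where the loss begins.

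**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$.*

*(a) If $n\epsilon\le\log\log n-\log\log\log n-C$, then all encoders $S,T$ satisfy*

$$I(X;S|T)\le I(X;Y|T)+\tfrac12I(S;Y).\tag{1}$$

*Consequently $J^*=I(X;Y)-H(X|Y)$, every $\delta$-optimal pair has $I(X;Y)-I(T;Y)\le3\delta\log^4n$, and DisenIB is consistent.*

*(b) If $n\epsilon\ge\log\log n$, then every $1$-optimal pair has $H(X|T)\ge\log(n\epsilon)-4>0$ and $I(T;Y)<I(X;Y)$. DisenIB is not consistent.*

At the threshold, the label vector is entirely correct with probability only $(\log n)^{-1+o(1)}$. Part (a) is an exact statement, so it cannot be obtained from the constant-error estimate of Theorem 1.

## 3 Relation to Prior Work

### 3.1 Variants of the IB Objective

The closest result is the consistency theorem of [3]. Dang et al. [4] give a guarantee for a related objective, also for deterministic labels. The equality $F(I_0)=I_0$ means that Fischer's minimum necessary information point [5] is attainable. Wang et al. [6] study disentangling when it is not. They analyze a two-step procedure with explicit multipliers, and use a joint objective based on [3] as an experimental baseline. We know of no earlier determination of the point that DisenIB selects in this situation.

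The squared and convex IB Lagrangians [7, 8] apply a convex function, chosen by the user, to $I(X;T)$. The proof of Theorem 2(b) shows that DisenIB behaves at its optimum like such a Lagrangian. The function is $r\mapsto\mathbb E(r-nI_0-\sqrt{nV}N)^+$ with $N$ standard normal, and it is set by the data.

### 3.2 Source Coding and Secrecy

For fixed $T$, computing $\Pi(T)$ resembles secure source coding, with $Y$ at the receiver and $T$ at an eavesdropper [9]. A first-order hinge is what binning suggests; compare the asymptotic mutual information region of Li and El Gamal [10]. Hayashi and Tan [11] give second-order equivocations for hash functions, and $V$ appears in variable-rate Slepian–Wolf coding [12]. In those works the side information is given and memoryless. Here $T$ is an arbitrary block channel, optimized together with $S$.

Several of our tools have precedents. The random set in Theorem 1 is related to subset selection mechanisms [13] and to the Poisson functional representation [14]. Its analysis uses Jensen's inequality as in [15]. The perturbation in the proof of Theorem 2 is the one in Lemma 2 of [3], and minimizing an asymmetric hinge at a quantile is classical [16]. Lemma 5 is a reverse data processing inequality; see [17] for that topic.

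## 4 Example: Behavior on the IB Plane

Take a uniform bit whose label is flipped with probability $\epsilon$. Let $h_2$ be the binary entropy and put $\epsilon'=2\epsilon(1-\epsilon)$. The curve is given by $F(\log2-h_2(u))=\log2-h_2(u+\epsilon-2u\epsilon)$ for $0\le u\le1/2$ [18]. Hence

$$F(I_0)=\log2-h_2(\epsilon'),\qquad\beta=(1-2\epsilon)\frac{h_2'(\epsilon')}{h_2'(\epsilon)},\qquad V=\epsilon(1-\epsilon)\log^2\frac{1-\epsilon}{\epsilon}.$$

To first order, the selected representation is exactly as predictive as a second, independently corrupted copy of the labels. For $\epsilon=0.1$ we get $I_0\approx0.368$, $F(I_0)\approx0.222$ and $\beta\approx0.552$. On long blocks, DisenIB therefore keeps about 60% of the prediction information.

## 5 Conclusion

DisenIB contains a trade-off whose level is fixed by the labels. We have determined that level to second order for positive product distributions, and located its onset for binary attributes. The results concern global optima of the exact objective, not trained networks. Theorem 3 is asymptotic, and its input consists of the attributes alone. Adding nuisance factors to that input remains open, as does the coefficient of $\log n$ in Theorem 2.

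---

# Supplementary Material

## A. Proofs

Sections A.1–A.3 prove the theorems. The lemmas they use are collected in Section A.4.

### A.1 Proof of Theorem 1

**Lower bounds.** Fix $S$ and put $A=-\log p(X|S)$. Bayes' rule and conditional independence give

$$\begin{aligned}0\le-\log p(X|S,Y)&=A-\imath_Y+\imath(S;Y),\\ 0\le-\log p(X|S,T)&=A-\imath_T+\imath(S;T).\end{aligned}\tag{2}$$

Therefore

$$(A-\imath_Y)^+\le-\log p(X|S,Y)+\imath(S;Y)^-,\qquad(\imath_T-A)^+\le\imath(S;T)+\imath(S;T)^-.$$

The negative part of an information density has mean at most $1/e$, because $v\log(1/v)\le1/e$. So

$$\mathbb E[(A-\imath_Y)^++(\imath_T-A)^+]\le H(X|S,Y)+I(S;T)+2/e.$$

Given $X$, the variable $A$ is independent of $(Y,T)$. The left side is therefore at least $\Psi(T)$.

Subtracting the expectations of the two lines of (2) gives

$$H(X|S,Y)+I(S;T)=I(X;T)-I(X;Y)+I(S;Y)+H(X|S,T).$$

Together with $\Pi\ge0$, this proves the last assertion of the theorem.

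**Upper bound.** Let $a$ attain $\Psi(T)$. Both $\imath_Y$ and $\imath_T$ are at most $-\log p(X)$, so we may assume that $\pi(x):=p(x)e^{a(x)}\le1$.

Independently of $(X,Y,T)$, form a random set $\mathcal D$ by including each $x$ independently with probability $\pi(x)$. Let $Q$ be its law, and set $S=\mathcal D\cup\{X\}$. Then

$$p(s|x)=Q(s)\,\mathbf 1\{x\in s\}/\pi(x).$$

For $U\in\{Y,T\}$, put $\Sigma_U=\sum_{x\in\mathcal D\setminus\{X\}}p(x|U)/\pi(x)$. Then $\mathbb E[\Sigma_U\mid X,U]\le1$. The formula for $p(s|x)$ gives

$$\frac1{p(X|S,Y)}=1+e^{a(X)-\imath_Y}\Sigma_Y,\qquad\frac{p(S|T)}{Q(S)}=e^{\imath_T-a(X)}+\Sigma_T.$$

Use $I(S;T)\le\mathbb E\log(p(S|T)/Q(S))$ and Jensen's inequality to obtain

$$H(X|S,Y)+I(S;T)\le\mathbb E\log(1+e^{a(X)-\imath_Y})+\mathbb E\log(1+e^{\imath_T-a(X)}).$$

Finally, $\log(1+e^u)\le u^++\log2$. ∎

### A.2 Proof of Theorem 2

We use the following facts from [2]. The curve $F$ is concave and nondecreasing, each value is attained by a channel with finite output, and every encoder of $X^n$ satisfies $I(T;Y^n)\le nF(I(X^n;T)/n)$.

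For an input law $\tau$ and a channel $q(u|x)$, let $R(\tau,q)=I(X;U)$ and $K(\tau,q)=I(U;Y)$, computed under $\tau(x)q(u|x)p(y|x)$. Write $p$ for the law of $X$ and $\hat\tau$ for the empirical distribution of $X^n$. Then $\mathbb E\hat\tau=p$ and $\mathbb E\|\hat\tau-p\|^2=O(1/n)$. In this section, $\imath_Y$ and $\imath_T$ refer to the block.

**Part (a).** The curve $F$ has a supergradient $\beta\in(0,1)$ at $I_0$. Indeed, if $F(I_0)=I_0$, then $F(r)=\min(r,I_0)$ and $\beta=1/2$ works. Otherwise, $F(0)=0$ and $F(H(X))=I_0>F(I_0)$ force every supergradient into $(0,1)$. Thus

$$\Delta:=nF(I_0)+\beta\,(I(X^n;T)-nI_0)-I(T;Y^n)\ge0.\tag{3}$$

The last assertion of Theorem 1 now gives

$$J\le nF(I_0)-\Delta-\min(\beta,1-\beta)\,|I(X^n;T)-nI_0|.\tag{4}$$

Let $q$ attain $F(I_0)$, and apply Lemma 1 with $q_\tau=q$. The functions $R(\cdot,q)$ and $K(\cdot,q)$ are bounded, and are smooth near $p$. So they differ from their values at $p$ by $O(\|\tau-p\|)$. Also $R(p,q)\le I_0$ and $\mathbb E|\imath_Y-nI_0|=O(\sqrt n)$. Lemma 1 therefore yields $J_n^*\ge nF(I_0)-O(\sqrt n)$. Together with (3) and (4), this proves (a).

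**Part (b): regularity.** If $V=0$, then $p(y|x)/p(y)$ is constant in $y$ for each $x$, which gives $I_0=0$. So $V>0$.

Since $\beta>0$, the channel $q$ has $R(p,q)=I_0$. It therefore maximizes $K(p,\cdot)-\beta'R(p,\cdot)$ for every supergradient $\beta'$ at $I_0$. Delete unused output letters, let $\bar q$ be the output law, and put

$$q^\theta(u|x)=q(u|x)+\theta\,(q(u|x)-\bar q(u)).$$

Every entry of $q$ is positive. Otherwise, passing to $q^{-s}$ for small $s>0$ would keep $H(U)$ fixed and raise $H(U|X)$ by order $s\log(1/s)$. It would change $H(U|Y)$ by only $O(s)$, since all $p(u|y)$ are positive. This would increase $K-\beta R$.

Hence $q^\theta$ is a channel for small $|\theta|$, and $R(\tau,q^\theta)$ and $K(\tau,q^\theta)$ are smooth near $(p,0)$. The function $R(p,q^\theta)$ is convex in $\theta$ and vanishes at $\theta=-1$. So $\partial_\theta R\ge I_0>0$ at $(p,0)$. Stationarity gives $\partial_\theta K=\beta'\partial_\theta R$ for every supergradient $\beta'$. The supergradient is thus unique, and $F'(I_0)=\beta$.

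**Part (b): upper bound.** Define

$$m(\tau)=\sum_x\tau(x)\,\mathbb E[\imath(x;Y)\mid X=x],\qquad w=\frac{I(X^n;T)-nI_0}{\sqrt{nV}}.$$

Note that $\mathbb E\,m(\hat\tau)=I_0$. Apply Lemma 2, and then Jensen's inequality conditionally on $N$:

$$\Psi(T)\ge\mathbb E(\imath_T-\imath_Y)^+\ge\sqrt{nV}\,\mathbb E(w-N)^+-O(1).$$

We have $\mathbb E(w-N)^+=w\Phi(w)+\varphi(w)$. So Theorem 1 and (3) give

$$J\le nF(I_0)-\Delta-\sqrt{nV}\,g(w)+O(1),\qquad g(w)=w\Phi(w)+\varphi(w)-\beta w.\tag{5}$$

Since $g'=\Phi-\beta$ and $g''=\varphi>0$, the minimum of $g$ is $g(z)=\varphi(z)$.

**Part (b): lower bound.** Let $n$ be large. For $\tau$ in a small fixed neighborhood of $p$, put $q_\tau=q^{\theta(\tau)}$, where

$$\theta(\tau)=\frac{m(\tau)-I_0+z\sqrt{V/n}-\nabla_\tau R\cdot(\tau-p)}{\partial_\theta R}$$

and the derivatives are taken at $(p,0)$. Elsewhere put $q_\tau=q$.

Write $\eta=\|\tau-p\|^2+1/n$. Taylor's theorem and $\partial_\theta(K-\beta R)=0$ give, for a fixed vector $v$,

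$$\begin{aligned}R(\tau,q_\tau)&=m(\tau)+z\sqrt{V/n}+O(\eta),\\ (K-\beta R)(\tau,q_\tau)&=F(I_0)-\beta I_0+v\cdot(\tau-p)+O(\eta).\end{aligned}$$

These estimates also hold outside the neighborhood, where $\eta$ is bounded below. Take $\tau=\hat\tau$, so that $\mathbb E\eta=O(1/n)$. Using Lemma 2 for the second line, we get

$$\begin{aligned}n\,\mathbb EK(\hat\tau,q_{\hat\tau})&=nF(I_0)+\beta z\sqrt{nV}+O(1),\\ \mathbb E\big(nR(\hat\tau,q_{\hat\tau})-\imath_Y\big)^+&=\sqrt{nV}\,(\beta z+\varphi(z))+O(1).\end{aligned}$$

Lemma 1 gives $J_n^*\ge nF(I_0)-\sqrt{nV}\varphi(z)-O(\log n)$.

**Part (b): the selected point.** By this bound and (5), a $1$-optimal pair has

$$\Delta+\sqrt{nV}\,(g(w)-g(z))=O(\log n).$$

Both terms are nonnegative. Since $g$ is convex and $g''(z)>0$, it follows that $|w-z|=O(n^{-1/4}\sqrt{\log n})$. The definitions of $w$ and $\Delta$ give the two expansions. ∎

### A.3 Proof of Theorem 3

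Write $L=\log n$, $\lambda=n\epsilon$ and $J_0=I(X;Y)-H(X|Y)$. Throughout, $n$ is large and implied constants are absolute. The chain rule and conditional independence give

$$J=J_0+I(X;S|T)-I(X;Y|T)-I(S;Y).\tag{6}$$

The prediction loss $I(X;Y)-I(T;Y)$ equals $I(X;Y|T)$. As a function of the input law, the mutual information across the label channel is continuous and vanishes only at point masses. By compactness, for fixed $n$ and $\epsilon$,

$$I(X;Y|T)\to0\quad\Longleftrightarrow\quad H(X|T)\to0.\tag{7}$$

**Part (b).** Let $T$ be $X$ with one uniformly chosen coordinate flipped. Each coordinate of $Y\oplus T$ equals one with probability $\epsilon+(1-2\epsilon)/n$. Subadditivity of entropy and concavity of $h_2$ give

$$I(X;Y|T)\le n\big[h_2(\epsilon+(1-2\epsilon)/n)-h_2(\epsilon)\big]\le\log(1/\epsilon)=L-\log\lambda.$$

Put $\zeta=-\log p(Z)$. Then $\mathbb E\zeta=H(X|Y)$, $\imath_Y=n\log2-\zeta$ and $\imath_T=n\log2-L$. Every nonzero noise vector has probability at most $\epsilon(1-\epsilon)^{n-1}\le1/n$. Thus $\zeta\ge L$ unless $Z=0$. Choosing the constant level $a=n\log2-L$ gives

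$$\Psi(T)\le\mathbb E(\zeta-L)^+\le H(X|Y)-L+Le^{-\lambda}\le H(X|Y)-L+1.$$

By Theorem 1, $J^*\ge J_0+\log\lambda-3$. On the other hand, (6) shows that every pair has $J\le J_0+H(X|T)$. With (7), this proves (b).

**Part (a).** Assume $\lambda\le\log L$, and put

$$\alpha=L^{-5},\qquad B=\mathbb E\big[\imath(X;S)\,\mathbf 1\{\imath(X;S)>3\log L\}\big].$$

We will show that, for some $\gamma=O(\log L/L)$,

$$I(X;S|T)-I(X;Y|T)\le9\alpha\,I(X;S)+2\gamma B.\tag{8}$$

This suffices. Under the hypothesis of (a), Lemma 5 bounds the right side by $O(1/L+e^{-C})\,I(S;Y)$, which gives (1) for large $C$. By (6), $J\le J_0-\frac12I(S;Y)$. The value $J_0$ is attained by $T=X$ and constant $S$, so $J^*=J_0$.

A $\delta$-optimal pair then has $I(S;Y)\le2\delta$, and $I(X;S)\le2\delta L^4$ by Lemma 5. Using (6) again, $I(X;Y|T)\le\delta+I(X;S)\le3\delta L^4$. Consistency follows from (7).

*Notation for the proof of (8).* Let $\mu$ be the uniform law on the cube and $W$ the label channel. For a nonnegative measure $\nu$, write $|\nu|$ for its mass, $\nu W$ for its image under $W$, and $\nu[f]=\sum_x\nu(x)f(x)$. Let

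$$\mathsf H(\nu),\quad\mathsf H_Y(\nu),\quad\mathsf I_Y(\nu),\quad\mathsf I_S(\nu)$$

be $|\nu|$ times $H(X)$, $H(X|Y)$, $I(X;Y)$ and $I(X;S)$, respectively, when $X\sim\nu/|\nu|$. All four are zero when $\nu=0$.

Let $P_x$ be the law of $S$ given $X=x$, and let $P_S$ be its law under $\mu$. Then

$$\mathsf I_S(\nu)=\min_Q\sum_x\nu(x)D(P_x\|Q).\tag{9}$$

The analogous formula for $\mathsf I_Y$ shows that $\mathsf I_Y$ is increasing in $\nu$. Define

$$d(x)=D(P_x\|P_S),\qquad b(x)=\mathbb E\big[\imath(x;S)\mathbf 1\{\imath(x;S)>3\log L\}\mid X=x\big].$$

Both functions are nonnegative. They satisfy $d\le b+3\log L$, $\mu[d]=I(X;S)$ and $\mu[b]=B$.

Let $p_t$ be the law of $X$ given $T=t$, and let $\langle\cdot\rangle$ denote the average over $t$ under the law of $T$. Thus $\langle p_t\rangle=\mu$. Call a pair $(x,t)$ of positive probability *light* if $p_t(x)<n^{-1/8}$, and *heavy* otherwise. Put

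$$m_t=\Pr(\text{light}\mid T=t),\qquad\chi(x)=\Pr(\text{light}\mid X=x).$$

Split $p_t=h_t+l_t+r_t$ into three measures with disjoint supports:

- $h_t$ is the restriction to the heavy points.
- If $m_t<\alpha^2$, then $r_t$ is the restriction to the light points with $\chi(x)<\alpha$. Otherwise $r_t=0$.
- $l_t$ is the restriction to the remaining light points.

Set $\nu_t=h_t+l_t$ and $\Lambda_t=\sum_xl_t(x)\log(1/l_t(x))$. Then

$$|\nu_t|\ge1-\alpha^2,\qquad|l_t|\le8\Lambda_t/L.\tag{10}$$

*Step 1: removing $r_t$.* We have $|r_t|\le2\alpha^2|\nu_t|$ and $\langle r_t\rangle\le\alpha\mu$. Lemma 3(ii) and the monotonicity of $\mathsf I_Y$ give

$$I(X;S|T)-I(X;Y|T)\le\langle\mathsf I_S(\nu_t)-\mathsf I_Y(\nu_t)\rangle+7\alpha I(X;S).\tag{11}$$

*Step 2: what $S$ leaves unresolved.* Since $\log|\nu_t|\ge-1$, we have $\mathsf H(\nu_t)\ge\mathsf H(h_t)+\Lambda_t-|l_t|$. Apply Lemma 3(i) to $h_t+l_t$, and then use (10):

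$$\begin{aligned}\mathsf I_S(\nu_t)&\le\mathsf H(h_t)+\alpha h_t[d]+l_t[b]+8|l_t|\log L\\ &\le\mathsf H(\nu_t)-\tfrac12\Lambda_t+\alpha p_t[d]+p_t[b].\end{aligned}$$

Averaging gives

$$\langle\Lambda_t\rangle\le2\big(\langle\mathsf H(\nu_t)-\mathsf I_S(\nu_t)\rangle+\alpha I(X;S)+B\big).\tag{12}$$

*Step 3: what $Y$ leaves unresolved.* We claim that

$$\langle\mathsf H_Y(\nu_t)\rangle\le\alpha\langle\mathsf H(\nu_t)\rangle+\gamma\langle\Lambda_t\rangle,\qquad\gamma=O(\log L/L).\tag{13}$$

Apply the chain rule to the indicator that $X$ is light. In the entropy of this indicator given $Y$, bound the heavy term by $|l_t|$, using $\log(1+v)\le v$. This gives

$$\mathsf H_Y(\nu_t)\le\mathsf H_Y(h_t)+\mathsf H_Y(l_t)+|l_t|+c_t,$$

where

$$c_t=\sum_y(l_tW)(y)\log\Big(1+\frac{(h_tW)(y)}{(l_tW)(y)}\Big).$$

There are at most $n^{1/8}$ heavy points. If there are fewer than two, then $\mathsf H_Y(h_t)=0$. Otherwise $\mathsf H(\nu_t)\ge n^{-1/8}\log2$, while Lemma 4(i) and Cauchy–Schwarz give $\mathsf H_Y(h_t)\le2\sqrt\epsilon\,n^{1/8}$. In both cases $\mathsf H_Y(h_t)\le\alpha\mathsf H(\nu_t)$.

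Lemma 4(ii) gives $\mathsf H_Y(l_t)\le5\Lambda_t/L+2|l_t|\log L$. In view of (10), it remains to show that

$$\langle c_t\rangle\le\langle\Lambda_t\rangle/L+O(\log L)\langle|l_t|\rangle.\tag{14}$$

If $m_t\ge\alpha^2$, then $|l_t|=m_t$, and Jensen's inequality gives $c_t\le|l_t|\log(1/|l_t|)\le10|l_t|\log L$.

Suppose that $m_t<\alpha^2$. For $x$ in the support of $l_t$, put

$$\xi_{x,t}=\frac{(h_tW)(x\oplus Z)}{W(x\oplus Z\mid x)}.$$

Then $\mathbb E\xi_{x,t}\le1$. Since $(l_tW)(y)\ge l_t(x)W(y|x)$,

$$c_t\le\sum_xl_t(x)\,\mathbb E\log\big(1+\xi_{x,t}/l_t(x)\big).\tag{15}$$

Call $Z$ *good* for $(x,t)$ if both of the following hold:

- Its Hamming weight is at most $n^{1/16}$.
- It vanishes at every coordinate where $x$ differs from some heavy point within distance $n^{1/8}$ of $x$.

The second condition involves at most $n^{1/4}$ coordinates. So $Z$ is bad with probability at most $\lambda n^{-1/16}+\epsilon n^{1/4}\le1/L$. For $0<l\le1$ we have $\log(1+\xi/l)\le\log(1/l)+\xi$. The bad events therefore contribute at most $\Lambda_t/L+|l_t|$ to (15).

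Put $\vartheta=2(\log L)/n$, which is at least $\epsilon/(1-\epsilon)$. For points $x,x'$ at distance $j$, define

$$k(x,x')=\begin{cases}\vartheta^{\,j},&j\le n^{1/8},\\ \vartheta^{\,j-2n^{1/16}},&j>n^{1/8}.\end{cases}$$

If $Z$ is good and $x'$ is heavy, then $W(x\oplus Z|x')/W(x\oplus Z|x)\le k(x,x')$. Hence $\xi_{x,t}\le\sum_{x'}k(x,x')p_t(x')$ for good $Z$. The kernel does not depend on $t$, and

$$\sum_{x'}k(x,x')\le(1+\vartheta)^n+n^{2n^{1/16}}\sum_{j>n^{1/8}}\frac{(2\log L)^j}{j!}\le L^2+1.$$

Now average the good contributions over those $t$ with $m_t<\alpha^2$. By the definition of $r_t$, only points with $\chi(x)\ge\alpha$ occur. Fix such an $x$, and enlarge the sum to all $t$ for which $(x,t)$ is light. These pairs have total probability $\mu(x)\chi(x)$. Jensen's inequality and $\langle p_t\rangle=\mu$ give

$$\sum_{t:\,(x,t)\text{ light}}p(x,t)\log\Big(1+\frac{\sum_{x'}k(x,x')p_t(x')}{p_t(x)}\Big)\le\mu(x)\chi(x)\log\Big(1+\frac{L^2+1}{\chi(x)}\Big).$$

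The last logarithm is at most $8\log L$. For these points, $\mu(x)\chi(x)=\langle l_t(x)\rangle$. Summing over $x$ proves (14), and hence (13).

*Step 4: combining the bounds.* Write $\mathsf H,\mathsf I_S,\mathsf I_Y$ for the averages of these functionals at $\nu_t$. Substituting (12) into (13) gives

$$\mathsf H-\mathsf I_Y\le\alpha\mathsf H+2\gamma\big(\mathsf H-\mathsf I_S+\alpha I(X;S)+B\big).$$

Equivalently,

$$\mathsf I_S-\mathsf I_Y\le\alpha\mathsf I_S-(1-\alpha-2\gamma)(\mathsf H-\mathsf I_S)+2\gamma\big(\alpha I(X;S)+B\big).$$

We have $\alpha+2\gamma\le1$ and $\mathsf I_S\le\mathsf H$. Taking $Q=P_S$ in (9) gives $\mathsf I_S\le I(X;S)$. So the right side is at most $2\alpha I(X;S)+2\gamma B$. Together with (11), this proves (8). ∎

### A.4 Auxiliary Lemmas

Lemmas 1 and 2 use the notation of Section A.2.

**Lemma 1.** *Let $q_\tau$ be channels into a fixed finite alphabet, one for each empirical distribution $\tau$. Then*

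$$J_n^*\ge n\,\mathbb EK(\hat\tau,q_{\hat\tau})-\mathbb E\big(nR(\hat\tau,q_{\hat\tau})-\imath_Y\big)^+-O(\log n),$$

*where the constant depends only on the alphabet sizes.*

*Proof.* Round $\tau(x)q_\tau(u|x)$ to a joint type $\rho_\tau$ with first marginal $\tau$, changing each entry by at most $1/n$. This changes $R$ and $K$ by $O((\log n)/n)$. Given $X^n$, draw $U^n$ uniformly among the sequences whose joint type with $X^n$ is $\rho_{\hat\tau}$. Let $T=(\hat\tau,U^n)$.

Given $\hat\tau$, the pair $(X^n,U^n)$ is uniform on a joint type class. Stirling's formula gives, uniformly,

$$\imath_T=-\log\Pr(\hat\tau)+nR(\hat\tau,q_{\hat\tau})+O(\log n).$$

There are polynomially many types. So the level $a=nR(\hat\tau,q_{\hat\tau})$ satisfies $\mathbb E(\imath_T-a)^+=O(\log n)$.

The $Y_i$ are independent, and given $\hat\tau$ each triple $(X_i,U_i,Y_i)$ has law $\rho_{\hat\tau}(x,u)p(y|x)$. Hence

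$$I(T;Y^n)\ge\sum_iI(T;Y_i)\ge\sum_iI(U_i;Y_i|\hat\tau)=n\,\mathbb EK(\hat\tau,q_{\hat\tau})+O(\log n).$$

Apply the upper bound of Theorem 1 with the level $a$. ∎

**Lemma 2.** *Suppose $V>0$, and let $N$ be an independent standard normal variable. Uniformly over encoders $T$ and real functions $A$ of $(X^n,T)$,*

$$\mathbb E(A-\imath_Y)^+=\mathbb E\big(A-nm(\hat\tau)-\sqrt{nV}N\big)^++O(1).$$

*Proof.* We use the $L^1$ Berry–Esseen theorem [19]. For independent centered variables $\xi_i$ of total variance $\sigma^2>0$ and every 1-Lipschitz function $f$,

$$\Big|\mathbb Ef\Big(\sum_i\xi_i\Big)-\mathbb Ef(\sigma N)\Big|\le\sigma^{-2}\sum_i\mathbb E|\xi_i|^3.$$

If all $|\xi_i|\le c$, the right side is at most $c$.

Given $(X^n,T)$, the variable $\imath_Y-nm(\hat\tau)$ is such a sum, with $c=O(1)$. We may thus replace it by $\sigma N$ at cost $O(1)$; the case $\sigma=0$ is trivial. Here $\sigma^2$ is a sum of $n$ independent bounded functions of the $X_i$, with mean $nV$. Therefore

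$$\mathbb E|\sigma-\sqrt{nV}|\le\mathbb E|\sigma^2-nV|/\sqrt{nV}=O(1).\qquad∎$$

Lemmas 3–5 use the notation of Section A.3, with $n$ large and $\lambda\le\log L$. Put $\psi(v)=v\log v-v+1$, which is nonnegative.

**Lemma 3.** *Let $\nu,\omega$ be nonnegative measures.*

*(i) $\mathsf I_S(\nu+\omega)\le\mathsf I_S(\nu)+\alpha\nu[d]+\omega[d]+|\omega|\log(1/\alpha)$.*

*(ii) If $|\omega|\le2\alpha^2|\nu|$, then $\mathsf I_S(\nu+\omega)\le\mathsf I_S(\nu)+5\alpha\nu[d]+2\omega[d]$.*

*Proof.* If $\nu=0$, take $Q=P_S$ in (9). Otherwise take

$$Q=(1-\alpha)\sum_x\frac{\nu(x)}{|\nu|}P_x+\alpha P_S.$$

Convexity of relative entropy gives $\sum_x\nu(x)D(P_x\|Q)\le\mathsf I_S(\nu)+\alpha\nu[d]$. Put $G=Q/P_S$, so that $G\ge\alpha$. Then

$$D(P_x\|Q)=d(x)+\mathbb E_{P_x}\log(1/G).$$

The last term is at most $\log(1/\alpha)$, which proves (i).

By the Gibbs variational inequality, the same term is at most $d(x)+\log\mathbb E_{P_S}(1/G)$. Taylor's theorem gives $\psi(v)\ge(v-1)^2/(2\max(v,1))$. Since $\mathbb E_{P_S}G=1$,

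$$\log\mathbb E_{P_S}\frac1G\le\mathbb E_{P_S}\frac{(G-1)^2}{G}\le\frac2\alpha D(Q\|P_S)\le\frac{2\nu[d]}{\alpha|\nu|}.$$

Summing against $\omega$ proves (ii). ∎

**Lemma 4.** *Every nonnegative measure $\nu$ satisfies*

*(i) $\mathsf H_Y(\nu)\le2\sqrt\epsilon\sum_{x\ne x'}\sqrt{\nu(x)\nu(x')}$;*

*(ii) $\mathsf H_Y(\nu)\le5\mathsf H(\nu)/L+2\lambda|\nu|$.*

*Proof.* Write

$$\mathsf H_Y(\nu)=\sum_{x,y}\nu(x)W(y|x)\log\Big(1+\sum_{x'\ne x}\frac{\nu(x')W(y|x')}{\nu(x)W(y|x)}\Big).$$

Part (i) follows from $\log(1+\sum_jv_j)\le\sum_j\sqrt{v_j}$ and the Bhattacharyya bound $\sum_y\sqrt{W(y|x)W(y|x')}\le2\sqrt\epsilon$ for $x\ne x'$.

For a single bit $A$ whose less likely value has probability $u$, the same argument gives $H(A|A\oplus Z_1)\le4\sqrt{u\epsilon}$. There are two cases.

- If $u\le\sqrt\epsilon$, then $4\sqrt{u\epsilon}\le2u+2\epsilon$ and $H(A)\ge\frac u2\log(1/\epsilon)\ge\frac25uL$.
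- If $u>\sqrt\epsilon$, then $4\sqrt{u\epsilon}\le4\epsilon^{1/4}u\le4\epsilon^{1/4}H(A)$.

In both cases $H(A|A\oplus Z_1)\le5H(A)/L+2\epsilon$. Apply this to each conditional law in $H(X|Y)\le\sum_iH(X_i|X^{i-1},Y_i)$ to obtain (ii). ∎

**Lemma 5.** *Every encoder $S$ satisfies $I(X;S)\le4e^{4\lambda}I(S;Y)$ and $B\le3e^\lambda I(S;Y)$.*

*Proof.* Let $f$ be the density of $X$ given $S=s$, relative to $\mu$. The corresponding density of $Y$ is $Wf(y)=\mathbb Ef(y\oplus Z)$. The averages over $s$ of $\mu[\psi(f)]$ and $\mu[\psi(Wf)]$ are $I(X;S)$ and $I(S;Y)$.

The function $\Theta(u)=\psi(1+|u|)$ is even and convex. For $0\le v\le1$ we have $v^2/3\le\psi(1+v)\le\psi(1-v)\le v^2$. Hence

$$\Theta(u)\le\psi(1+u)\le3\Theta(u)\qquad(u\ge-1).$$

Also $\Theta(\kappa u)\le\kappa^2\Theta(u)$ for $\kappa\ge1$, because $\Theta'(u)=\log(1+u)$ is concave on $u\ge0$ and vanishes at $0$.

Inverting $W$ one coordinate at a time shows that $W^{-1}$ is convolution with a signed measure of total variation $\kappa=(1-2\epsilon)^{-n}=(1+o(1))e^{2\lambda}$. Jensen's inequality and the translation invariance of $\mu$ give

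$$\mu[\psi(f)]\le3\mu[\Theta(f-1)]\le3\mu[\Theta(\kappa(Wf-1))]\le3\kappa^2\mu[\psi(Wf)].$$

This proves the first bound.

For the second, note that $Wf\ge w_0f$, where $w_0=(1-\epsilon)^n=(1-o(1))e^{-\lambda}$. At points where $f>L^3$ we have $w_0f\ge1$, and so

$$\psi(Wf)\ge\psi(w_0f)\ge w_0f\,(\log f+\log w_0-1)\ge\tfrac12w_0f\log f.$$

Averaging gives $I(S;Y)\ge\frac12w_0B$. ∎
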